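# Minimal Read-Many Functions over Arbitrary Finite Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function is minimal read-many over a basis if it is not read-once over that basis, while all its proper projections are. Such functions have been listed for particular bases. We describe them, up to finitely many exceptions, for every finite basis containing $\&$, $\vee$ and $\neg$. If the basis functions have at most $w$ variables, then every minimal read-many function of $n\ge 5w$ variables is obtained from a function with at most $2w-2$ relevant variables by changing its values on two opposite strings. A finite test tells which of these functions occur. The bound $2w-2$ is exact, and $5w$ cannot be replaced by $3w-6$. As a consequence, every read-many function has a certificate of non-membership that lies in two Hamming balls of constant radius and has size polynomial in the smaller of its degree and its sensitivity.

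**Keywords:** read-once function, forbidden projection, prime function, certificate of non-membership.

## 1 Introduction

Suppose that Alice must convince Bob that a Boolean function, known to both, has no formula over a given set of gates in which each variable occurs at most once. She can substitute constants for variables for as long as the function remains inexpressible, and then argue only about what is left. If they have a catalogue of all functions at which this process can stop, her argument can be prepared in advance, once for each entry. The catalogue is infinite and depends on the gates. What does it look like when the gates are arbitrary?

The set of gates $B$ is called a *basis*. The expressible functions are *read-once* over $B$, the others are *read-many*, and the entries of the catalogue are the *minimal* read-many functions. For $B_0=\{\&,\vee,\neg\}$ they were found by Stetsenko [13]. Up to negations and renaming of variables, his list consists of two isolated functions and three series:

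$$
\begin{aligned}
h_{\mathsf t}^{(n)}&=x_1\dots x_n\vee\overline x_1\dots\overline x_n, && n\ge2,\\
h_{\mathsf d}^{(n)}&=x_1(x_2\vee x_3\dots x_n)\vee x_2\overline x_3\dots\overline x_n, && n\ge3,\\
h_{\mathsf m}^{(n)}&=x_1(x_2\vee\dots\vee x_n)\vee x_2\dots x_n, && n\ge3.
\end{aligned}
$$

Our starting point is that these series have a common shape:

$$
h_{\mathsf d}^{(n)}=x_1x_2\oplus h_{\mathsf t}^{(n)}(x_1,\overline x_2,x_3,\dots,x_n),\qquad
h_{\mathsf m}^{(n)}=x_1\oplus h_{\mathsf t}^{(n)}(\overline x_1,x_2,\dots,x_n). \tag{1}
$$

Each is a function of at most two variables whose values have been changed on two opposite strings. We show that, over every finite basis, all large minimal read-many functions arise from functions of few variables in this way.

**Related work.** For the basis of all two-variable functions, Peryazev [9] found the same three series and finitely many further functions. Subsequent work treated the *pre-elementary* bases, which add one function from Stetsenko's list to $B_0$, one family at a time; see [10,12] and the references there. We know of no earlier description that applies to an arbitrary basis.

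Chistikov, Fedorova, and Voronenko [4] went through the lists of Stetsenko and Peryazev to construct linear-size certificates of non-membership for the binary basis. Their argument prompted our question. Voronenko and Kaftan [15] obtained certificates of size $O(n^w)$ for the basis of all $w$-variable functions. Kaftan [7] showed that no proper extension of the class of read-once functions over $B_0$ by new gates retains certificates of bounded size.

In two neighbouring settings there are no large obstructions at all. A large prime graph has a prime induced subgraph with one or two vertices fewer (Ehrenfeucht and Rozenberg [5], Schmerl and Trotter [11]). Over a large field, a multilinear polynomial is read-once whenever all its three-variable restrictions are (Volkovich [14], who also notes that the Boolean analogue fails).

Two ideas in our proof come from elsewhere. We classify variables by their position relative to a fixed prime projection, as is done for vertices in [5]. We then build a member of the class that shares several projections with a given obstruction, and compare the two. This strategy is familiar from excluded-minor theorems for matroids [6]. Reconstruction of read-once functions from their projections was studied by Chistikov [3].

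**Our contribution.** In section 3 we prove a statement that does not mention bases. A prime, that is, indecomposable, Boolean function either has a proper prime projection on more than a fifth of its variables, or has the shape described above.

In section 4 we use it to determine all minimal read-many functions of at least $5w$ variables over any basis $B\supseteq B_0$ whose functions have at most $w$ variables. They form finitely many series, which can be computed from $B$. The number of series can be doubly exponential in $w$, but a parity condition on $B$ forces them to be exactly Stetsenko's three. Finally, we obtain bounds on certificates of non-membership that do not depend on the number of variables.

## 2 Definitions and Notation

Every function comes with a set of variables, some of which may be irrelevant. A *projection* is the result of substituting constants for some variables. It is *proper* if at least one variable is substituted. We write $G|_\alpha$ for the projection given by an assignment $\alpha$. The projection given by a single substitution $x=c$ is denoted by $G^x_c$ and called a *facet*.

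Put $\partial_xG=G^x_0\oplus G^x_1$. The variable $x$ is *relevant* to $G$, or $G$ *depends* on $x$, if $\partial_xG\not\equiv0$. The *weight* of a function is the number of strings on which it equals 1. Two strings are *opposite* if they differ in every position. Two functions are *similar* if one is obtained from the other by renaming variables, negating some of them, and possibly negating the output.

A function is *read-once* over $B$ if it has a formula over $B\cup\{0,1\}$ in which no variable is repeated. These functions are closed under projections and, if $B\supseteq B_0$, under similarity. A read-many function is *minimal* if all its proper projections are read-once. A *certificate of non-membership* for $f$ is a set of strings on which no read-once function agrees with $f$. The least size of such a set is $M_B(f)$.

Throughout, $w\ge2$, and $B_w$ is the basis of all functions of at most $w$ variables. We use the theorems of Stetsenko [13] and Peryazev [9], both quoted in [4], in the following form: *over $B_0$ and over $B_2$, the minimal read-many functions of $n\ge6$ variables are those similar to $h_{\mathsf t}^{(n)}$, $h_{\mathsf d}^{(n)}$ or $h_{\mathsf m}^{(n)}$.*

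A set $M$ of variables is a *module* of $G$ if

$$G=H(h(M),Y) \tag{2}$$

for some Boolean functions $h$ and $H$, where $Y$ is the set of remaining variables. In any projection, the unsubstituted variables of a module again form a module. A function of $n\ge3$ variables is *prime* if it has no module with $2\le|M|<n$. A prime function depends on all its variables, because any pair containing an irrelevant variable is a module.

We need three facts about modules. The first is immediate.

**(A)** In (2), a variable of $M$ is relevant to $G$ if and only if it is relevant to $h$ and $H$ depends on its first argument. If $h$ is non-constant, a variable of $Y$ is relevant to $G$ if and only if it is relevant to $H$.

The second is classical (Ashenhurst [1]; see also [2,8]).

**(B)** Let $G$ depend on all its variables. If two modules $M,M'$ intersect and neither contains the other, then $M\cup M'$ and $M\setminus M'$ are modules.

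The *width* of $G$ is the largest number of variables of a prime projection of $G$, or 2 if there is no such projection. If $G$ depends on all its variables and $M\neq\emptyset$, then $h$ and $H$ in (2) are similar to projections of $G$. Repeated decomposition therefore gives every function with at least two relevant variables a *tree*. This is a read-once formula whose leaves are the relevant variables and whose gates are binary or prime, depend on all their inputs, and are similar to projections of the function. The leaves of any subtree form a module. We write $\operatorname{lca}$ for the least common ancestor.

**(C)** A function has width at most $w$ if and only if it is read-once over $B_w$. If such a function has more than $w$ variables, it has a module $M$ with $2\le |M|\le w$.

Indeed, a tree of a function of width at most $w$ is a formula over $B_w$. Conversely, take a read-once function over $B_w$ with more than $w$ variables. A module of the stated size is given by a pair containing an irrelevant variable, or else by a lowest gate with at least two variables below it. This applies to all projections as well, so the width is at most $w$.

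A substitution $x=c$ *kills* a variable $v\ne x$ in $G$ if $v$ is irrelevant to $G^x_c$. Otherwise $v$ *survives* it. By (A), every subtree of a tree of $G$ has the following properties.

**(D)** If a substitution outside the subtree kills one of its leaves, then it kills all of them.

**(E)** If a substitution inside the subtree kills a leaf outside it, then it makes the subtree constant, and so kills all its other leaves.

Finally, a set $Q$ of variables is *free* in $G$ if $q'$ survives $q=0$ for all distinct $q,q'\in Q$. Subsets of free sets are free.

## 3 Projections of prime functions

This section is devoted to the following theorem.

**Theorem 1.** *Let $f$ be a prime function of $n\ge5w$ variables, all of whose proper projections have width at most $w$. Then, after some variables are negated,*

$$f=J\oplus h_{\mathsf t}^{(n)},$$

*where $J$ has at most $2w-2$ relevant variables.*

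**Corollary 1.** *A prime function of $n\ge10$ variables has a proper prime projection with more than $n/5$ variables, unless it differs on exactly two opposite strings from a function with at most $2n/5-2$ relevant variables.*

*Proof (of Corollary 1).* Take $w=\lfloor n/5\rfloor$. □

To prove the theorem, we shall glue many facets of $f$ into one function $F$ of width at most $w$, and then examine the difference between $f$ and $F$. We begin with four lemmas on functions of bounded width.

**Lemma 1.** *Let $G$ have width at most $w$.*

1. *If $u,v$ are distinct relevant variables, then at most $w-2$ other variables have one value that kills $u$ while the opposite value kills $v$.*
2. *If $Q$ is free and $v\notin Q$ is relevant, then $q=0$ kills $v$ for at most $w-1$ variables $q\in Q$.*
3. *Let $Q$ be free, let $r\notin Q$, and let $N$ consist of the members of $Q$ that survive $r=c$. Then $N$ has a subset of size at least $|N|-(w-1)$ that is free in $G^r_c$.*

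*Proof.* We may assume that $G$ has at least two relevant variables. Fix a tree of $G$. Note that a relevant variable cannot be killed by both values of another variable.

(1) Let $x$ be a variable of the stated kind. It is necessarily relevant. Put $\lambda=\operatorname{lca}(u,v)$. If $x$ is not below $\lambda$, then by (D) both its values kill $u$. If $x$ is in the child subtree of $\lambda$ that contains $u$, then by (E) the value killing $v$ also kills $u$. The child subtree containing $v$ is excluded in the same way. So $x$ lies in a third child subtree. By (E), both values of $x$ make this subtree constant, so $x$ is its only leaf. There are at most $w-2$ such subtrees.

(2) Suppose that $q=0$ and $q'=0$ both kill $v$, where $q\ne q'$. If $\operatorname{lca}(q,v)$ were strictly above $\operatorname{lca}(q',v)$, then $q=0$ would kill $q'$ by (D). Hence the two ancestors coincide. By (E) and freeness, $q$ and $q'$ lie in different child subtrees of this node. At most $w-1$ child subtrees avoid $v$.

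(3) We may assume that $r$ is relevant. Call $q\in N$ *bad* if $q=0$ kills some other $q'\in N$ in $G^r_c$. It suffices to show that at most $w-1$ variables are bad.

Let $q$ be bad. Then $q'$ survives each of the substitutions $q=0$ and $r=c$, but not the two together. Consider a subtree containing exactly one of $q,r$, and write $G$ in the form (2) for this subtree. One substitution changes $h$ to some $h'$, and the other changes $H$ to some $H'$. If $h'$ were non-constant, then by (A) the variable $q'$, being relevant to $H(h',\cdot)$ and to $H'(h,\cdot)$, would be relevant to $H'(h',\cdot)$. So $h'$ is constant.

Apply this to the two child subtrees of $\lambda=\operatorname{lca}(q,r)$ that contain $r$ and $q$. The first is made constant by $r=c$, while $\lambda$ is not, because $q\in N$. The nodes made constant by $r=c$ form an initial segment of the path from $r$ to the root. Thus $\lambda$ is the first node after this segment, and is the same for all bad $q$. The second subtree is made constant by $q=0$, so it contains no other member of $Q$. Hence at most $w-1$ variables are bad. □

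Call a set $Z$ of strings a *rectangle* with respect to a set $X$ of variables if it is closed under the following *mixing* operation: take the values on $X$ from one string of $Z$ and all other values from another.

**Lemma 2.** *Let $Z,Z'$ be rectangles with respect to $X,X'$, where each of $X,X'$ contains exactly one of the variables $q,q'$. Suppose that $Z$ and $Z'$ have the same members among the strings with $q=0$ or $q'=0$, and that they contain a string with $q=q'=0$. Then $Z=Z'$.*

*Proof.* Let $a$ be a common member with $q=q'=0$, and let $z\in Z$. Denote by $[S]$ the string equal to $z$ on $S$ and to $a$ elsewhere. Unless $S$ contains both $q$ and $q'$, the string $[S]$ lies in both rectangles or in neither.

Mixing $z$ with $a$ puts $[X]$ and $[\overline X]$ in $Z$, hence in $Z'$. Let $T$ be $X'$ or its complement. Mixing with $a$ in $Z'$ puts $[X\cap T]$ and $[\overline X\cap T]$ in $Z'$, hence in $Z$. Mixing these two strings puts $[T]$ in $Z$, hence in $Z'$. Finally, mixing $[X']$ with $[\overline{X'}]$ gives $z\in Z'$. The reverse inclusion is symmetric. □

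The next lemma is our tool for comparing two functions.

**Lemma 3.** *Let $G\ne G'$ be functions of the same variables, both of width at most $w$. If $Q$ is free in $G$ and $G^q_0=(G')^q_0$ for all $q\in Q$, then $|Q|\le w$.*

*Proof.* Suppose that $|Q|>w$. The set $Q$ is also free in $G'$, and its members are relevant to both functions. In a tree of $G$, take a lowest node with at least two members of $Q$ below it. It gives a decomposition (2) with $2\le|M\cap Q|\le w<|Q|$. Choose $M',h',H'$ for $G'$ in the same way.

We identify a function with the set of its ones. For $b\in M$,

$$\partial_bG=\partial_bh\;\&\;\bigl(H(0,Y)\oplus H(1,Y)\bigr), \tag{3}$$

and likewise for $G'$. The function $G\oplus G'$ is the conjunction of all variables of $Q$ with a nonzero function of the other variables. Therefore $\partial_bG\ne\partial_bG'$ and $\partial_b\partial_{b'}G\ne\partial_b\partial_{b'}G'$ for all distinct $b,b'\in Q$.

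*Case 1: there is a variable $b\in M\cap M'\cap Q$.* By (3), $Z=\partial_bG$ and $Z'=\partial_bG'$ are rectangles with respect to $M\setminus\{b\}$ and $M'\setminus\{b\}$. Each of $M,M'$ splits $Q\setminus\{b\}$ into two nonempty parts, so some pair $q,q'\in Q\setminus\{b\}$ is separated by both. (Otherwise the $2\times2$ table of intersections would have an empty cell on each diagonal, and hence an empty row or column.)

By freeness, $Z$ has a member with $q=0$ and a member with $q'=0$. Mixing them gives a member with $q=q'=0$. Lemma 2 yields $Z=Z'$, a contradiction.

*Case 2: $M\cap M'\cap Q$ is empty.* Choose distinct $b,q\in M\cap Q$ and distinct $b',q'\in M'\cap Q$. Put $Z=\partial_b\partial_{b'}G$ and $Z'=\partial_b\partial_{b'}G'$. By (3), $Z$ is the product of $\partial_bh$ and a function of the variables outside $M$. Similarly, $Z'$ is the product of $\partial_{b'}h'$ and a function of the variables outside $M'$.

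By freeness, $\partial_bh$ has a one with $q=0$, and $\partial_{b'}h'$ has a one with $q'=0$. Since $Z\ne Z'$, we may assume by symmetry that $Z$ is nonempty. Changing a member of $Z$ on $M$, we get a member with $q=0$, which therefore lies in $Z'$. Changing it on $M'$, we get a member of $Z'$ with $q=q'=0$. Again Lemma 2 gives a contradiction. □

For a function $J(y_1,\dots,y_m)$, $m\ge0$, and a new variable $u$, put

$$J^+=J\oplus uy_1\dots y_m,\qquad J^-=J\oplus\overline u\,\overline y_1\dots\overline y_m .$$

**Lemma 4.** *If $J$ depends on all its $m$ variables and both $J^+$ and $J^-$ have width at most $w$, then $m\le2w-2$.*

*Proof.* Each facet $(J^-)^{y_i}_0$ has odd weight, so it depends on all its variables. Thus $\{y_1,\dots,y_m\}$ is free in $J^-$. Since $(J^-)^u_1=J$, Lemma 1(3) gives a set $Q$ of at least $m-w+1$ variables that is free in $J$.

For $q\in Q$, the substitution $q=0$ turns $J^+$ into $J^q_0$. So $Q$ is free in $J^+$, and each of these substitutions kills the relevant variable $u$. By Lemma 1(2), $|Q|\le w-1$. □

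Now let $f$ satisfy the conditions of Theorem 1, and let $V$ be its set of variables. We may decrease $w$ to the largest width of a proper projection of $f$. If $w=2$, then $f$ is minimal read-many over $B_2$, and the claim follows from Peryazev's theorem and (1). So assume that $w\ge3$, and fix the set $P=\{p_1,\dots,p_w\}$ of variables of some proper prime projection.

Call a proper projection of $f$ *good* if it has a prime projection with variable set $P$.

**Lemma 5.** *Every good projection $G$ can be written as*

$$G=g_0\bigl(\gamma(g_1(V_1),\dots,g_w(V_w)),\,V_0\bigr), \tag{4}$$

*where $\gamma$ is prime, the sets $V_0,\dots,V_w$ partition the variables of $G$, and $p_k\in V_k$ for $k\ge1$. The index of the part containing a given relevant variable is the same in all such representations. If a projection of $G$ depends on all variables of $P$, then it is good, and its relevant variables keep their indices.*

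We call this index the *type* of the variable in $G$, and denote the first argument of $g_0$ by $p_0$. In any representation (4), each $g_k$ depends on $p_k$, because $G$ depends on all variables of $P$. By (A), a variable of $V_k$ is then relevant to $G$ exactly when it is relevant to $g_k$. In particular, irrelevant variables can be placed in any part.

*Proof.* In a tree of $G$, consider $\lambda=\operatorname{lca}(P)$. Each child subtree of $\lambda$ meets $P$ in a proper subset of $P$ that is a module of a prime function on $P$. Such a subset has at most one element. Hence $\lambda$ has exactly $w$ children and its gate is prime. This gives (4).

For uniqueness, discard the irrelevant variables. Suppose that $s\in V_i\cap V'_j$ for two representations, where $i\ne j$ and $i\ge1$. If $j\ge1$, then by (B) the set $V_i\cup V'_j$ is a module meeting $P$ in two elements. If $j=0$, then by (B) the set $(V'_1\cup\dots\cup V'_w)\setminus V_i$ is a module meeting $P$ in $w-1$ elements. Since $w\ge3$, both contradict the existence of a prime projection on $P$.

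Finally, substitutions outside $P$ preserve the form (4). If all variables of $P$ stay relevant, then each $g_k$ still depends on $p_k$, and further substitutions turn it into $p_k$ or $\overline p_k$. The resulting function on $P$ is similar to $\gamma$, and hence prime. □

A variable may have different types in different facets of $f$. The next lemma finds many facets on which this does not happen.

**Lemma 6.** *There is a good projection $\varphi$, with a variable set $X$ of size at most $2w-1$, that has the following property. Let $A$ be the set of assignments $\alpha$ to $V\setminus X$ with $f|_\alpha=\varphi$. Then no variable has different types in two facets of the form $f^x_{\alpha_x}$, where $\alpha\in A$ and $x\notin X$.*

We call these facets *anchored*. They are good, because $\varphi$ is a projection of each of them.

*Proof.* If no variable has different types in two good facets, let $\varphi$ be a prime projection on $P$. Otherwise, let $s$ have types $i\ne j$ in good facets $G$ and $G'$.

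Substitute constants for as many variables of $G$ as possible while keeping all variables of $P\cup\{s\}$ relevant. Call the result $\varphi$, and write its variable set as a disjoint union $X=P\cup\{s\}\cup E$. By Lemma 5, $\varphi$ is good and $s$ has type $i$ in it.

We claim that $|E|\le w-2$. Write $\varphi$ in the form (4), and let $e\in E\cap V_k$. Each value of $e$ kills a member of $P\cup\{s\}$. Some value of $e$ keeps $p_k$ relevant to $g_k$. By (A), such a value kills no member of $P$ and no relevant variable outside $V_k$. So $k=i$, and this value kills $s$ in $g_i$. The opposite value must keep $s$ relevant to $g_i$, and therefore must kill $p_i$ in $g_i$. Lemma 1(1), applied to $g_i$, proves the claim.

In the same way, $G'$ gives a projection $\varphi'=f|_{\alpha'}$ in which $s$ has type $j$, with variable set $X'=P\cup\{s\}\cup E'$ and $|E'|\le w-2$. Put $R=V\setminus(X\cup X')$. Then

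$$|R|\ge n-(3w-3)\ge2w+3 .$$

For $r\in R$ and $\alpha\in A$, the variable $s$ has type $i$ in $f^r_{\alpha_r}$ and type $j$ in $f^r_{\alpha'_r}$. Hence $\alpha_r\ne\alpha'_r$. After negating variables, we may assume that every $\alpha\in A$ is zero on $R$.

If $K=f^x_{\alpha_x}$ is an anchored facet, then $R\setminus\{x\}$ is free in $K$. Indeed, if $r=0$ killed $r'$ in $K$, then changing $\alpha_{r'}$ to 1 would give another member of $A$.

Now let $v$ be relevant to anchored facets $K=f^x_c$ and $L=f^y_d$. The set $R\setminus\{x,y,v\}$ has at least $2w$ elements and is free in both facets. By Lemma 1(2), it contains a variable $r$ such that $v$ is relevant to both $K^r_0$ and $L^r_0$. These two functions have $\varphi$ as a projection, and both are projections of the good facet $f^r_0$. By Lemma 5, the types of $v$ in $K$, in $f^r_0$ and in $L$ coincide. □

We next describe the gluing. Let $a$ be an assignment to $V\setminus P$ such that $\gamma=f|_a$ is prime. Let $\pi=(V_0,\dots,V_w)$ be a partition of $V$ with $p_k\in V_k$ for $k\ge1$. For each $k\ge1$ choose, in a way that depends only on $\gamma$, an assignment $c_k$ to $P\setminus\{p_k\}$ such that $\gamma|_{c_k}=p_k\oplus\varepsilon_k$ for a constant $\varepsilon_k$.

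- For $k\ge1$, obtain $g_k(V_k)$ from $f$ by fixing the variables outside $V_k$ according to $c_k$ and $a$, and adding $\varepsilon_k$ modulo two.
- Obtain $g_0(p_0,V_0)$ from $f$ by fixing the variables outside $V_0\cup\{p_1\}$ according to $c_1$ and $a$, and putting $p_1=p_0\oplus\varepsilon_1$.

Let $F_{a,\pi}$ be the right-hand side of (4) for these functions. Say that a good facet *conforms* to $\pi$ if each of its relevant variables of type $k$ lies in $V_k$.

**Lemma 7.** *The function $F=F_{a,\pi}$ has width at most $w$. If $x\notin P$ and $f^x_{a_x}$ conforms to $\pi$, then $F^x_{a_x}=f^x_{a_x}$.*

*Proof.* Each $g_k$ is similar to a proper projection of $f$, so the first claim follows from (C).

The facet $f^x_{a_x}$ has a representation (4) with parts $V_k\setminus\{x\}$ and some functions $\gamma',g'_0,\dots,g'_w$. The assignment $a$ turns this facet into $\gamma$, which depends on all variables of $P$. Hence it turns each $g'_k$ into $p_k$ or $\overline p_k$. By moving negations into $\gamma'$, we may assume that it turns each $g'_k$ into $p_k$. Then $\gamma'=\gamma$.

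Now apply to this representation the substitutions that define $g_k$. They show that $g'_k=g_k$ if $x\notin V_k$, and that $g'_k=(g_k)^x_{a_x}$ if $x\in V_k$. This proves the second claim. □

**Lemma 8.** *After some variables are negated, there exist a function $F$ of width at most $w$ and a set $Q\subseteq V\setminus P$ with $|Q|\ge3w+1$ such that $Q$ is free in $F$ and $F^q_0=f^q_0$ for all $q\in Q$.*

*Proof.* Take $\varphi$, $X$ and $A$ from Lemma 6. Put $Q=V\setminus X$, so that $|Q|\ge n-2w+1\ge3w+1$. Negate variables so that the all-zero assignment belongs to $A$, and extend this assignment to an assignment $a$ to $V\setminus P$ with $f|_a$ prime.

By Lemma 6, there is a partition $\pi$ to which all anchored facets conform. Put $F=F_{a,\pi}$. Lemma 7 gives everything except freeness.

Suppose that $q'\in Q$ is irrelevant to $F^q_0=f^q_0$ for some other $q\in Q$. Let $a'$ be obtained from $a$ by setting $q'=1$. Then $f|_{a'}=f|_a$, and both facets $f^{q'}_0$ and $f^{q'}_1$ are anchored. Let $\pi'$ be obtained from $\pi$ by moving $q'$ to the part that contains $q$. Both facets conform to $\pi'$, since $q'$ is not among their variables.

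In the definition of each $g_k$ for $\pi'$, either both of $q,q'$ are fixed or neither is. When both are fixed, $q$ is set to 0, so the value of $q'$ does not matter. Hence $F_{a,\pi'}=F_{a',\pi'}$. By Lemma 7, this function agrees with $f$ both for $q'=0$ and for $q'=1$. So $f$ has width at most $w$, which is impossible, as $f$ is prime and $n>w$. □

It remains to compare $f$ with $F$.

**Lemma 9.** *The function $f$ differs on exactly two opposite strings from a function with at least $w+2$ irrelevant variables.*

*Proof.* Take $F$ and $Q$ from Lemma 8. The functions $f$ and $F$ are distinct, and they differ only on strings in which all variables of $Q$ equal 1.

For $r\in Q$, let $N_r$ be the set of members of $Q\setminus\{r\}$ that are relevant to $F^r_1$. By Lemma 1(3), deleting at most $w-1$ elements from $N_r$ leaves a set that is free in $F^r_1$. The functions $F^r_1$ and $f^r_1$ are distinct and have width at most $w$, so by Lemma 3 this free set has at most $w$ elements. Thus $|N_r|\le2w-1$.

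Put $U_r=Q\setminus N_r$. This set consists of $r$ and the members of $Q$ killed by $r=1$ in $F$, and $|U_r|\ge w+2$. If $q\in U_r\setminus\{r\}$, then substituting $q=1$ in $F^r_1$ only removes an irrelevant variable, and the result is a projection of $F^q_1$. Hence $U_q\subseteq U_r$.

Let $U$ be a smallest set among the $U_r$. Then $U_q=U$ for all $q\in U$, so setting any variable of $U$ to 1 kills all the others. Consequently, all nonzero assignments to $U$ turn $F$ into the same function $J(Y)$, where $Y=V\setminus U$. We can therefore write

$$
F=J(Y)\oplus\Delta_0(Y)\bigwedge_{q\in U}\overline q,\qquad
f=F\oplus\Delta_1(Y)\bigwedge_{q\in U}q .
$$

Here $\Delta_0\not\equiv0$ because $U$ is free in $F$, and $\Delta_1\not\equiv0$ because $f\ne F$.

Let $\Delta_0(\alpha)=\Delta_1(\beta)=1$, and suppose that $\alpha_y=\beta_y=c$ for some $y\in Y$. Then $U$ is free in $F^y_c$, and $F^y_c\ne f^y_c$. These two functions have width at most $w$ and agree whenever a variable of $U$ is 0. This contradicts Lemma 3, since $|U|>w$.

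So every one of $\Delta_0$ is opposite to every one of $\Delta_1$. Hence both functions have weight 1, and $f$ differs from $J$ on exactly two opposite strings. □

By Lemma 9, we can negate variables so that $f=J\oplus h_{\mathsf t}^{(n)}$, where $J$ has at least two irrelevant variables. Regard $J$ as a function of its relevant variables. Setting all but one of the remaining variables to 1, or all but one to 0, shows that $J^+$ and $J^-$ are proper projections of $f$. By Lemma 4, $J$ has at most $2w-2$ relevant variables. Theorem 1 is proved.

## 4 Forbidden projections and certificates for arbitrary bases

In this section $B$ is any basis with $B_0\subseteq B\subseteq B_w$. A *kernel* of $B$ is a function $J$ of $m\ge0$ variables, depending on all of them, such that $J^+$ and $J^-$ are both read-once over $B$.

**Theorem 2.** *Every kernel of $B$ has at most $2w-2$ variables. A function of $n\ge5w$ variables is minimal read-many over $B$ if and only if it is similar to*

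$$J(x_1,\dots,x_m)\oplus h_{\mathsf t}^{(n)}(x_1,\dots,x_n)$$

*for some kernel $J$ of $B$.*

Thus the whole catalogue can be computed from $B$ by inspecting functions of fewer than $5w$ variables. By (1), Stetsenko's series correspond to the kernels $0$, $y_1\overline y_2$ and $y_1$.

We show that the listed functions are read-many by exhibiting a certificate.

**Lemma 10.** *Let $f=J\oplus h_{\mathsf t}^{(n)}$, where $n\ge w+2$, and let $T$ be a set of $w+1$ variables irrelevant to $J$. Let $S$ consist of the strings within distance $w$ of the all-zero or the all-one string, together with all strings obtained from these by changing one variable of $T$. Then no function of width at most $w$ agrees with $f$ on $S$.*

*Proof.* Suppose that $G$ does. By (C), it has a decomposition (2) with $2\le|M|\le w$. All projections of $G$ with variable set $M$ lie in $\{0,1,h,\overline h\}$, and this set is closed under $\oplus$.

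Choose $t\in T\setminus M$. First set all variables outside $M$ to 1, and then do the same except that $t=0$. Only strings of $S$ are involved, so the two resulting projections of $G$ coincide with those of $f$. Their sum is $\bigwedge_{x\in M}x$, which must therefore be $h$ or $\overline h$. Exchanging 0 and 1 gives the same conclusion for $\bigwedge_{x\in M}\overline x$. But for $|M|\ge2$ these two conjunctions are neither equal nor complementary. □

*Proof (of Theorem 2).* By (C), read-once functions over $B$ have width at most $w$. So the first claim follows from Lemma 4.

Let $f$ be minimal read-many, with $n\ge5w$. It depends on all its variables. It is also prime: in a decomposition (2) with $2\le|M|<n$, both $h$ and $H$ would be similar to proper projections of $f$, so they would be read-once, and so would $f$. By Theorem 1, $f$ is similar to $J(x_1,\dots,x_m)\oplus h_{\mathsf t}^{(n)}$, where $J$ depends on all its variables and $m\le2w-2$. Since $J^+$ and $J^-$ are proper projections of this function, $J$ is a kernel.

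Conversely, let $J$ be a kernel and put $f=J\oplus h_{\mathsf t}^{(n)}$. By Lemma 10, $f$ is read-many. Every facet $f^x_1$ is also a facet of $J\oplus x_1\dots x_n$. This function is read-once, because it arises from $J^+$ by substituting $x_{m+1}\dots x_n$ for $u$. The facets $f^x_0$ are treated in the same way, by substituting $x_{m+1}\vee\dots\vee x_n$ for $u$ in $J^-$. Hence $f$ is minimal. □

**Corollary 2.** *Up to similarity, the number of $n$-variable minimal read-many functions over $B$ is the same for all $n\ge5w$. For $B=B_w$ it is at least $2^{2^{w-1}}/(4\,(w-1)!)$.*

*Proof.* Suppose that a function is obtained from $J$, and also from $J'$, by changing the values on two opposite strings, where $J$ and $J'$ each have at most $2w-2$ relevant variables. Then $J\oplus J'$ has weight at most 4. It also has at least three irrelevant variables, so its weight is divisible by 8. Hence $J=J'$, and the two pairs of strings coincide.

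It follows that two kernels give similar functions exactly when they differ by a renaming of variables, possibly combined with negating all inputs and with negating the output. This condition does not involve $n$. For $B_w$, every function of $w-1$ variables becomes a kernel when its irrelevant variables are dropped, which gives the lower bound. □

**Corollary 3.** *Suppose that every prime projection of a member of $B$ has even weight. Then the minimal read-many functions over $B$ with $n\ge5w$ variables are exactly those similar to $h_{\mathsf t}^{(n)}$, $h_{\mathsf d}^{(n)}$ or $h_{\mathsf m}^{(n)}$. This applies whenever $B$ consists of $B_0$ and finitely many functions from Stetsenko's list.*

*Proof.* Consider a read-once formula over $B$ for a prime function. At the least common ancestor of all variables, each input contains at most one variable. So the function is similar to a projection of a member of $B$, and has even weight.

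If $J$ is a kernel, then $J^+$ and $J^-$ have odd weight. In (2) with $M\neq\emptyset$, the weight of $G$ is congruent modulo two to the product of the weights of $h$ and $H$. Hence all gates in trees of $J^+$ and $J^-$ have odd weight. These gates are read-once over $B$, so none of them is prime, and all are similar to binary conjunction. Thus $B$ and $B_0$ have the same kernels. The first claim now follows from Theorem 2 and Stetsenko's theorem.

The functions in Stetsenko's list have no proper prime projections. The three series have even weight by (1). The two isolated functions, $x_1(x_2\vee x_3)\vee x_3x_4$ and $x_1(x_3x_4\vee x_5)\vee x_2(x_3\vee x_4x_5)$, have weights 8 and 16. □

We now examine how far the two bounds in Theorem 2 can be improved.

**Proposition.** *The basis $B_w$ has a kernel with $2w-2$ variables. For $w\ge5$, there is a minimal read-many function over $B_w$ with $3w-6$ variables that is not of the form given in Theorem 2.*

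*Proof.* For $J=y_1\dots y_{w-1}\overline y_w\dots\overline y_{2w-2}$ we have

$$J^+=y_1\dots y_{w-1}\,(\overline y_w\dots\overline y_{2w-2}\oplus uy_w\dots y_{2w-2}).$$

The expression in parentheses has $w$ variables, so $J^+$ is read-once over $B_w$. The function $J^-$ is treated symmetrically.

For the second claim, take three disjoint blocks of $k=w-2$ variables each. Let $C_i$ be the conjunction of the variables of block $i$, and $D_i$ the conjunction of their negations. Put

$$f=C_1C_2\oplus D_2C_3\oplus D_3D_1 .$$

Any two of the three terms share one block, and each of the other two blocks enters them through a single conjunction. So the sum of any two terms has width at most $k+2=w$. Every substitution annihilates one term, and hence all proper projections of $f$ are read-once over $B_w$.

The union $Q$ of the first two blocks is free in $G=D_2C_3\oplus D_3D_1$, and $f^q_0=G^q_0$ for all $q\in Q$. Since $|Q|=2k>w$, Lemma 3 shows that $f$ is read-many.

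Finally, every derivative $\partial_xf$ has weight $2^{k+1}$. On the other hand, since $3w-6>2w-2$, a function of the form given in Theorem 2 would have a variable outside its kernel, and the derivative with respect to that variable has weight 2. □

Let us return to Alice's task. By $\deg f$ we denote the degree of $f$ as a polynomial modulo two. The *sensitivity* of $f$ is the largest number, over all strings, of single-bit changes that alter the value of $f$.

**Theorem 3.** *Let $f$ be read-many over $B$, and let $d$ be the smaller of its degree and its sensitivity. Then $f$ has a certificate of non-membership of size $O(d^w)$ that is contained in two Hamming balls of radius $\lfloor5w/2\rfloor$. The implied constant depends only on $w$.*

*Proof.* Take a minimal read-many projection $f'$ of $f$, and let $k$ be its number of variables. A certificate for $f'$, extended by the substituted constants, is a certificate for $f$.

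If $k<5w$, take all $2^k$ strings. They lie in the balls of radius $\lfloor k/2\rfloor$ around two opposite corners of the subcube.

If $k\ge5w$, then by Theorem 2 we may assume that $f'=J\oplus h_{\mathsf t}^{(k)}$ for a kernel $J$. Lemma 10 gives a certificate of size $O(k^w)$ inside two balls of radius $w+1$. The function $h_{\mathsf t}^{(k)}$ has degree $k-1>2w-2$, so $\deg f'=k-1$. At the all-zero string, $f'$ is sensitive to each of the at least $k-2w+2$ variables outside the kernel. Projections increase neither degree nor sensitivity, so $k\le d+2w-2$. □

One ball of constant radius is not enough: on any ball of radius less than $n/2$, the function $h_{\mathsf t}^{(n)}$ agrees with a conjunction of literals.

*Remark.* Theorem 1 also applies to finite bases of monotone functions. Over such a basis $\overline x$ is read-many, so every other minimal read-many function is monotone. For a monotone function that depends on all its variables, $h$ and $H$ in (2) can be chosen to be projections of it, with no negations. Hence minimal read-many functions of at least three variables are again prime.

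## 5 Conclusions and open problems

For every finite basis containing $B_0$, the minimal read-many functions consist, up to similarity, of a finite set and finitely many series $J\oplus h_{\mathsf t}^{(n)}$. The series are determined by the kernels of the basis. In particular, the method of [4], which constructs certificates by going through such a list, is available for all these bases, and it gives $M_B(f)=O(d^w)$ in terms of degree or sensitivity.

We have not found the exact point from which the description holds. For $B_w$ with $w\ge5$, the largest minimal read-many function outside the series has between $3w-6$ and $5w-1$ variables. Is the correct value $3w+O(1)$?

A finer question is suggested by the theorems on prime graphs [5,11]. Which prime functions of $n$ variables have no prime projection with $n-1$ or $n-2$ variables? Our series and the example in the Proposition all contain a block of variables that matters only through whether it is all zeros, all ones, or neither. We do not know whether this is so for every sufficiently large example.
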